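\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\vect}[1]{\boldsymbol{#1}}

\title{\LARGE\bf A Knapsack Proof of the Equilibrium Structure\\ of an Intruder Classification Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the game of Dritsoula, Loiseau, and Musacchio in which a defender uses a random threshold to tell a spy from a spammer. The spy's reward is linear in his number of attacks, and the false alarm cost strictly decreases with the threshold. Their main theorem says that the defender's equilibrium strategies maximize a function called defendability, that some maximizer has one of two explicit forms, and that the equilibrium is unique if there is only one such maximizer. We give a short, self-contained proof. The defender never gains by putting more than a fixed weight on an interior threshold, and under this cap the defendability is linear. What remains is a fractional knapsack problem, and the two forms are the two ways in which the greedy rule can stop. The uniqueness statement always holds for the defender's strategy. For the spy's strategy it holds exactly when the maximizer is not of both forms at once.
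\end{abstract}

\section{Introduction}

An operator who raises an alarm when an intruder's activity reaches a threshold has to weigh missed spies against false alarms. A spy who knows the threshold can stay just below it, so the operator has reason to randomize. Dritsoula, Loiseau, and Musacchio~\cite{DLM12} modeled this as a finite game and showed that an optimal randomization can be found in one of two forms (Table~\ref{forms}). Their proof takes eleven lemmata, and it uses linear programming duality, the extreme points of a rescaled polyhedron, and Nash's existence theorem. Our aim is a simpler proof.

The same authors later allowed more general payoffs~\cite{DLM12b} and arbitrary classifiers~\cite{DLM17}. The latter paper also describes all equilibria and determines when there is only one. We therefore claim no priority for the description of the equilibria, or for the exceptional case of the uniqueness statement.

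The simplest earlier route that we know is that of Roussillon and Loiseau~\cite{RL21}, who treat a much more general Bayesian model. They replace the defender's strategy by a detection probability function and parametrize the relevant functions by the attacker's utility. The defender's problem becomes the maximization of an auxiliary concave, piecewise linear function. To reach the theorem of~\cite{DLM12} from there, one still has to show that every maximizer lies in the parametrized family, locate the breakpoints, translate them back into distributions on thresholds, and analyze the spy. Our proof needs no such parametrization. The objective becomes linear in the original weights, and sorting its coefficients produces the table.

Several ingredients are borrowed. Moving excess weight to the next threshold is a step in Lemmata 7 and 9 of~\cite{DLM12}, where it is applied to extreme points. Our observation is that this step, applied at the outset to an arbitrary strategy, removes the minimum from the objective. The resulting cap is analogous to the Lipschitz condition of Braverman and Garg~\cite[Theorem~1]{BG20} in a Stackelberg model of strategic classification. The greedy rule for the fractional knapsack problem is Dantzig's~\cite{Dan57}, and we include its standard proof. Knapsack problems also arise in other security games~\cite{JOP24}. That equilibrium strategies maximize the defendability is the usual maximin argument, as in~\cite[Lemma~1]{RL21}.

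Our contribution is thus a proof in three elementary lemmata, two for the defender and one for the spy. It invokes no outside result, and it constructs the equilibria explicitly. One clause of the theorem of~\cite{DLM12} needs care, namely that the equilibrium is unique when the table contains only one maximizer. We prove this for the defender's strategy in all cases, and for the pair of strategies whenever the maximizer occurs in only one of the two forms. If the same vector occurs in both forms, uniqueness of the pair is false, and we show that there is then always a continuum of equilibria.

Section~\ref{model} recalls the game and Section~\ref{analysis} contains the proof. Section~\ref{examples} works out examples, and Section~\ref{conclusion} concludes.

\section{Game Model}
\label{model}

We use the model of~\cite{DLM12}. An intruder is a spy with probability $p\in(0,1)$ and a spammer otherwise. He is watched for $N\ge1$ time slots. The spy chooses his number $H\in\{0,\dots,N\}$ of file server attacks, while the spammer's number $Z\in\{0,\dots,N\}$ is random with a known law. The defender chooses $T\in\{0,\dots,N+1\}$ and raises an alarm on seeing at least $T$ attacks.

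\medskip
\noindent\textbf{Notational conventions.} Vectors are bold, a prime denotes transposition, and $\mathbf 1_E$ is the indicator of $E$. A strategy is a probability vector, and NE means Nash equilibrium in mixed strategies.

\subsection{Spy's cost function}

Detection costs the spy $c_d>0$, and each attack earns him $c_a>0$. We write his cost as
\[
J_A(T,H)=c_d\,\mathbf 1_{T\le H}+c_a(N-H).
\]

\subsection{Defender's reward function}

The defender receives $J_A(T,H)-\mu_T$. Here $\mu_T=\frac{1-p}{p}\,c_{fa}\Pr\{Z\ge T\}$ is the false alarm cost, with $c_{fa}>0$. As in~\cite{DLM12}, this cost is assumed to be strictly decreasing:
\[
\mu_0>\mu_1>\dots>\mu_{N+1}=0.
\]
Both payoffs differ from those of~\cite{DLM12} by an additive constant, which changes neither the equilibria nor the maximizers below.

\subsection{Players' interactions}

Let $\vect\alpha=(\alpha_0,\dots,\alpha_N)$ be the spy's strategy and $\vect\beta=(\beta_0,\dots,\beta_{N+1})$ the defender's. The spy's expected cost for $i$ attacks and the defender's expected payoff are
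\[
J_i(\vect\beta)=c_d\sum_{j\le i}\beta_j+c_a(N-i),
\qquad
U(\vect\alpha,\vect\beta)=\sum_{i=0}^N\alpha_iJ_i(\vect\beta)-\vect\mu'\vect\beta .
\]
The pair $(\vect\alpha,\vect\beta)$ is a NE if $\vect\alpha$ is supported on indices that minimize $J_i(\vect\beta)$ and $\vect\beta$ maximizes $U(\vect\alpha,\cdot)$. With $b=c_a/c_d$, we have
\begin{equation}
J_j(\vect\beta)-J_{j-1}(\vect\beta)=c_d(\beta_j-b),\qquad 1\le j\le N.
\label{step}
\end{equation}

\begin{table}[t]
\centering
\caption{The two forms of~\cite{DLM12}. Here $b=c_a/c_d$, $0\le s\le N$, and $(N-s)b\le1$.}
\label{forms}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
Form & $\beta_0,\dots,\beta_{s-1}$ & $\beta_s$ & $\beta_{s+1},\dots,\beta_N$ & $\beta_{N+1}$\\
\hline
1 & $0$ & $0$ & $b$ & $1-(N-s)b$\\
\hline
2 & $0$ & $1-(N-s)b$ & $b$ & $0$\\
\hline
\end{tabular}
\end{table}

\section{Game-Theoretic Analysis}
\label{analysis}

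\subsection{Best response analysis}

We begin by making the defender's objective linear.

\begin{definition}[Defendability~\cite{DLM12}]
The defendability of $\vect\beta$ is
\[
\theta(\vect\beta)=\min_{\vect\alpha}U(\vect\alpha,\vect\beta)=\min_iJ_i(\vect\beta)-\vect\mu'\vect\beta .
\]
A maximizer is a strategy that maximizes $\theta$ over all strategies.
\end{definition}

\begin{definition}[Caps and values]
The thresholds $1,\dots,N$ have cap $b$, and the thresholds $0$ and $N+1$ have no cap. A strategy is capped if no weight exceeds its cap. A threshold is full if it has a cap and its weight equals that cap; it is empty if its weight is $0$. The value of threshold $j$ is $v_j=c_d-\mu_j$ for $j\le N$, and $v_{N+1}=0$.
\end{definition}

\begin{lemma}
\label{cap}
If $\vect\beta$ is capped, then $\theta(\vect\beta)=\vect v'\vect\beta$. Otherwise, some capped strategy has strictly larger defendability.
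\end{lemma}

\begin{proof}
If $\vect\beta$ is capped, then by~\eqref{step} the smallest cost is $J_N=c_d\sum_{j\le N}\beta_j$, which gives the formula.

If $\beta_j>b$ with $1\le j\le N$, move the excess $\beta_j-b$ to threshold $j+1$. The only cost that changes is $J_j$, and by~\eqref{step} it falls to $J_{j-1}$. So $\min_iJ_i$ stays the same, while $\vect\mu'\vect\beta$ strictly decreases. Doing this where needed for $j=1,\dots,N$ in turn yields a capped strategy.
\end{proof}

\subsection{Form of players' strategies in NE}

\subsubsection{Defender's NE strategy}

By Lemma~\ref{cap}, maximizing $\theta$ is a fractional knapsack problem. Call a strategy \emph{greedy} if it results from serving the thresholds in order of decreasing value, giving each as much of the remaining probability as its cap allows. Ties may be broken either way.

\begin{lemma}
\label{greedy}
Every greedy strategy appears in Table~\ref{forms} and is a maximizer. If there is only one greedy strategy, it is the only maximizer.
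\end{lemma}

\begin{proof}
Since $v_0<\dots<v_N$, the order of service is $N,N-1,\dots,0$, with $N+1$ inserted somewhere. Let $\vect\beta$ be greedy, and let $\ell$ be the last threshold to receive positive weight. The thresholds served before $\ell$ are full, so they are $N,\dots,s+1$ for some $0\le s\le N$. Either $\ell=N+1$, which is form 1, or $\ell=s$, which is form 2.

The number $\lambda=v_\ell$ satisfies
\begin{equation}
v_j>\lambda\ \Rightarrow\ j\text{ is full},\qquad
v_j<\lambda\ \Rightarrow\ j\text{ is empty}.
\label{cutoff}
\end{equation}
For any capped strategy $\vect\gamma$, Lemma~\ref{cap} and $\sum_j\beta_j=\sum_j\gamma_j$ give
\[
\theta(\vect\beta)-\theta(\vect\gamma)=\sum_j(v_j-\lambda)(\beta_j-\gamma_j),
\]
and every term is nonnegative by~\eqref{cutoff}. Hence, by Lemma~\ref{cap}, $\vect\beta$ is a maximizer.

Any other maximizer is capped and makes every term vanish. It differs from $\vect\beta$ in at least two places, so two thresholds have value $\lambda$. These must be $N+1$ and some $k\le N$, and positive probability remains when their turn comes. Then $k$ is left empty if $N+1$ is served first, and receives positive weight otherwise. So there are two greedy strategies.
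\end{proof}

\subsubsection{Attacker's NE strategy}

Call any real number $\lambda$ satisfying~\eqref{cutoff} a \emph{cutoff} of $\vect\beta$. We describe the spy's strategy by its tails $A_j=\sum_{i\ge j}\alpha_i$, so that $A_0=1$ and $A_{N+1}=0$.

\begin{lemma}
\label{spy}
Let $\vect\beta$ be capped. The strategies $\vect\alpha$ for which $(\vect\alpha,\vect\beta)$ is a NE correspond one-to-one to the cutoffs $\lambda$ of $\vect\beta$, through
\begin{equation}
A_j=\min\{1,(\mu_j+\lambda)/c_d\},\qquad 0\le j\le N.
\label{tails}
\end{equation}
\end{lemma}

\begin{proof}
Up to a term independent of $j$, threshold $j$ pays the defender $D_j=c_dA_j-\mu_j$. So $\vect\beta$ is a best response if and only if, for some $\lambda$,
\begin{equation}
D_j\le\lambda\ \text{ for all $j$, with equality if $j$ is not empty.}
\label{defBR}
\end{equation}
By~\eqref{step}, the spy's costs are nonincreasing and drop exactly at those $j\in\{1,\dots,N\}$ that are not full. So $\vect\alpha$ is a best response if and only if $A_j=1$ at each such $j$. Since $D_j\le v_j$ always holds, with equality at $0$ and $N+1$, this is equivalent to
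\begin{equation}
D_j\le v_j\ \text{ for all $j$, with equality if $j$ is not full.}
\label{spyBR}
\end{equation}
No threshold is both empty and full. Hence \eqref{defBR} and~\eqref{spyBR} together say precisely that $D_j=\min\{v_j,\lambda\}$ for all $j$ and that $\lambda$ is a cutoff.

A cutoff satisfies $\lambda\ge v_0$ and $\lambda\ge0$, because $0$ and $N+1$ are never full. So the equation for $j=N+1$ holds automatically. The others are~\eqref{tails}, whose right side is nonnegative, nonincreasing in $j$, and equal to $1$ at $j=0$. Thus each cutoff defines exactly one strategy $\vect\alpha$, from which it is recovered as $\max_jD_j$.
\end{proof}

The theorem of~\cite{DLM12} follows, with its uniqueness clause made exact.

\begin{theorem}
Let $c_a,c_d>0$ and let $\vect\mu$ be strictly decreasing, as in Section~\ref{model}.
\begin{enumerate}
\item[(a)] The defender's strategy in every NE is a maximizer of the defendability.
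\item[(b)] Table~\ref{forms} contains a maximizer.
\item[(c)] Suppose that only one vector $\vect\beta$ of Table~\ref{forms} is a maximizer. Then the defender plays $\vect\beta$ in every NE. If $\vect\beta$ is of only one of the two forms, the game has exactly one NE. If it is of both forms, the game has a continuum of NE.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $(\vect\alpha,\vect\beta)$ is a NE, then every strategy $\vect\gamma$ satisfies
\[
\theta(\vect\gamma)\le U(\vect\alpha,\vect\gamma)\le U(\vect\alpha,\vect\beta)=\theta(\vect\beta).
\]

(b) Take a greedy strategy and apply Lemma~\ref{greedy}.

(c) By Lemma~\ref{greedy}, $\vect\beta$ is the only greedy strategy, and hence the only maximizer. By (a), it is played in every NE. By Lemma~\ref{spy}, it remains to count its cutoffs. Let $\ell$ again be the last threshold to receive weight. A vector is of both forms exactly when it has weight $b$ on each of $s+1,\dots,N$ and no other weight, for some $s$. For $\vect\beta$, this means that $\ell$ is full.

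If $\ell$ is not full, then it is neither full nor empty, so $v_\ell$ is the only cutoff. If $\ell$ is full, the cutoffs form the interval $[\max\{v_{\ell-1},0\},\,v_\ell]$. Here $v_\ell>0$, since otherwise moving the weight of $\ell$ to $N+1$ would give a second maximizer. So the interval has positive length.
\end{proof}

\section{Numerical Examples}
\label{examples}

The first three experiments of~\cite{DLM12} can now be solved by hand. In all of them $N=7$, $c_a=1$, and $Z$ is binomial with success probability $0.1$.

For $c_d=15$, $c_{fa}=23$, and $p=0.2$, we have $\mu_1\approx48.0$ and $\mu_2\approx13.8$, so $v_1<0<v_2$. The greedy rule gives $1/15$ to each of $7,\dots,2$ and the remaining $9/15$ to threshold $8$. This is form 1 with $s=1$, and the NE is unique.

For $c_d=10$, $c_{fa}=10$, and $p=0.8$, we have $\mu_0=2.5$, so $v_0,\dots,v_7$ are all positive. The rule gives $0.1$ to each of $7,\dots,1$ and $0.3$ to threshold $0$. This is form 2 with $s=0$, and the NE is again unique.

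If $c_d$ is lowered to $7$ in the last example, the thresholds $7,\dots,1$ absorb all the probability. The unique maximizer is then of both forms. By~\eqref{tails}, there is one NE for each value of $\alpha_0$ between $0$ and $(\mu_0-\mu_1)/7\approx0.171$.

The need for the exception in (c) can also be checked without the lemmata. Take $N=1$, $c_a=c_d=c_{fa}=1$, $p=1/2$, and $Z$ uniform on $\{0,1\}$, so that $\vect\mu=(1,\frac12,0)$. The table contains only $(0,1,0)$ and $(0,0,1)$, with defendabilities $\frac12$ and $0$. Against $(0,1,0)$, both of the spy's actions cost $1$. Against $\vect\alpha$, the three thresholds pay $\alpha_0$, $\frac12$, and $\alpha_0$. So every $\vect\alpha$ with $\alpha_0\le\frac12$ forms a NE with $(0,1,0)$.

\section{Conclusion}
\label{conclusion}

The structure theorem for the intruder classification game rests on one fact: weight above $c_a/c_d$ on an interior threshold causes extra false alarms without raising the spy's best cost. Once that weight is moved on, the defendability is linear and the greedy rule maximizes it. The place where the rule stops decides between the two forms, and its cutoffs list the spy's equilibrium strategies.

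\end{document}
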